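# A Logic of Measurable Expertise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singleton's logic of expertise assumes that the propositions a source can settle are closed under arbitrary intersections. Probabilistic degrees of expertise require them to be measurable, and the two demands conflict. We study the logic that results when finitely many sources, at least two, observe Borel signals on a standard Borel space and the basic facts are Borel. If expertise requires a Borel decision rule, we obtain a complete calculus whose only non-elementary axiom is Suslin's theorem. If the rule need only be measurable for a prior, the logic depends on set theory. We give strictly increasing calculi $\mathsf L_1,\mathsf L_2,\dots$ such that $\mathsf L_n$ is sound iff every $\Sigma^1_n$ set is Lebesgue measurable, and complete iff some $\Delta^1_{n+1}$ set is not. The multi-source form of Singleton's calculus is sound iff every projective set is measurable. If ZFC is consistent, it proves valid exactly the theorems of $\mathsf L_1$. Provable validity remains decidable, in doubly exponential time, when we add common expertise and linear inequalities between degrees of individual expertise.

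## 1 Introduction

A source speaking outside its field may say something false and still convey something true. Singleton [15] made this precise with two modal operators: $\mathsf E\varphi$ says that the source has *expertise* on $\varphi$, and $\mathsf S\varphi$ says that $\varphi$ is *sound*, that is, true as far as that expertise reaches. The propositions on which the source is an expert are closed under complements and arbitrary intersections. They therefore come from a partition, and this leads to a complete calculus based on S5. Singleton and Booth [16] added further sources and common expertise.

One problem left open in [15] is to give expertise probabilistic degrees. The natural degree of expertise on $\varphi$ is the probability that the source's best guess about $\varphi$ is right. For this to make sense, $\varphi$ and the guesses must be measurable. But if a source observes a continuously distributed real number, closure under arbitrary intersections makes it an expert on non-measurable propositions. Nor can these simply be excluded, since $\mathsf S$ acts as a projection, and projections need not preserve measurability. We ask which laws hold once measurability is taken into account.

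The mismatch between partitions and $\sigma$-algebras is familiar in economics [5]. The closest earlier work is by Green [7], who proved that common knowledge of a Borel event is co-analytic, and hence measurable. His earlier draft already considered axioms beyond ZFC, which have also been applied to epistemic game theory [4]. Green's theorem bounds the complexity of particular events. A complete logic needs lower bounds as well, for all formulas and under arbitrary hypotheses. Fagin and Halpern's logic of knowledge and probability [6] admits non-measurable events, but its $\sigma$-algebras are freely chosen. Here they are determined by the state space and the prior.

**Contribution and paper outline.** Section 2 introduces the models. Section 3 proves our main tool: two descriptions of a state which agree up to $n$ modal alternations can be realised on an arbitrary $\Delta^1_{n+1}$ set and its complement. This is a projective counterpart of Ash and Knight's theorem on pairs of structures [2]; see also [1] for the Borel hierarchy. Section 4 derives the axiomatisations. In particular, $\mathsf L_1$ is the logic of probability models in Gödel's $L$, and $\mathsf L_{n+1}$ is their logic in the canonical inner model with $n$ Woodin cardinals, when it exists. Section 5 adds degrees of expertise and common expertise, and decides which laws are provable in ZFC.

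## 2 Expertise and Measurability

The difficulty is visible with one source.

**Example 1.** The state of a patient is a pair $(z,y)$ of real numbers, of which a laboratory measures only $z$. Let $p$ be a Borel condition on the state. The laboratory may soundly report $p$ when some $y$ completes its reading to a state satisfying $p$. This depends on $z$ alone, and accordingly $\mathsf E\mathsf Sp$ is a theorem in [15]. However, the set of such readings need not be Borel, in which case no Borel rule tells the laboratory when it may report $p$. Given a prior, the set is at least measurable. With a second source and nested reports, even this guarantee is lost.

### 2.1 Syntax

Fix a finite set $I\supseteq\{1,2\}$ of sources and countably infinitely many variables. The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf E_i\varphi\mid\mathsf S_i\varphi\mid\mathsf A\varphi\mid\mathsf M\varphi\qquad(i\in I).$$
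Here $\mathsf A$ is the universal modality. The new operator $\mathsf M\varphi$ says that $\varphi$ is measurable. It is the expertise operator of a source who sees the whole state.

Let $\mathcal B$ be a set of formulas containing the variables and closed under Boolean connectives. Put $\exists_0=\mathcal B$, and let $\exists_{k+1}$ consist of the formulas built from members of $\exists_k$ and their negations using $\wedge$, $\vee$ and the $\mathsf S_i$. Unless stated otherwise, $\mathcal B$ is the set of propositional formulas.

### 2.2 Semantics

We work in ZFC. All pointclasses are boldface, $\Pi^1_0$ means Borel, and $\mathcal N$ is Baire space. We use the following facts from [10], for $n\ge1$.

- $\Sigma^1_n$ is closed under countable unions and intersections, and under Borel images and preimages. It has universal sets and differs from $\Pi^1_n$.
- The $\Sigma^1_n$ subsets of $Z$ are the projections of the $\Pi^1_{n-1}$ subsets of $Z\times\mathcal N$.
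- Every $\Delta^1_1$ set is Borel (Suslin). Every $\Sigma^1_1$ set is measurable for every Borel probability measure (Luzin).
- If all sets in $\Sigma^1_n$, or in $\Delta^1_n$, are Lebesgue measurable, then the sets of that class are measurable for every Borel probability measure on a standard Borel space. This follows from the measure isomorphism theorem.

**Definition 1.** A *signal frame* is a non-empty standard Borel space $X$ with Borel maps $f_i$ $(i\in I)$ into standard Borel spaces. Write $[A]_i=f_i^{-1}(f_i(A))$. A *model* adds a valuation of the variables by Borel sets, and a Boolean algebra $\mathcal F\subseteq2^X$ containing all Borel sets. The *expertise set* of source $i$ is
$$P_i=\{A\in\mathcal F\mid[A]_i=A\}.$$
In a *Borel model*, $\mathcal F$ consists of the Borel sets. A *probability model* carries a Borel probability measure $\mu$, and $\mathcal F$ is the domain of its completion.

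**Definition 2.** Write $\|\varphi\|$ for the set of states satisfying $\varphi$. The Boolean clauses are as usual, and
$$\begin{array}{lll}
x\vDash\mathsf E_i\varphi&\iff&\|\varphi\|\in P_i,\\
x\vDash\mathsf S_i\varphi&\iff&x\in A\text{ whenever }\|\varphi\|\subseteq A\in P_i,\\
x\vDash\mathsf A\varphi&\iff&\|\varphi\|=X,\\
x\vDash\mathsf M\varphi&\iff&\|\varphi\|\in\mathcal F.
\end{array}$$

The first three clauses are those of [15]. The change is that, in Borel and probability models, $P_i$ need only be closed under countable intersections.

**Proposition 1.** *In every model:*

1. $\|\mathsf S_i\varphi\|=[\|\varphi\|]_i$.
2. $\mathsf E_i\varphi$ *is equivalent to* $\mathsf M\varphi\wedge\mathsf A(\mathsf S_i\varphi\to\varphi)$.
3. *Every $\|\varphi\|$ is projective, and it is $\Sigma^1_n$ if $\varphi\in\exists_n$ and $n\ge1$.*

*Moreover, in a probability model:*

4. *Every $A\in P_i$ differs by a null set from $f_i^{-1}(B)$ for some Borel $B$.*

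*Proof.* The complement of each fibre of $f_i$ lies in $P_i$. This gives (1), and (2) follows. Part (3) is an induction, in which formulas beginning with $\mathsf E_i$, $\mathsf A$ or $\mathsf M$ define $\emptyset$ or $X$. For (4), take a Borel $A_0\subseteq A$ of the same measure. The analytic set $f_i(A_0)$ contains a Borel set $B$ of the same measure under the law of $f_i$. Then $f_i^{-1}(B)$ is a subset of $A$ of measure $\mu(A)$. ∎

**Example 2.** Let $i(k)$ be $1$ for odd $k$ and $2$ for even $k$. Consider the $\exists_n$ formula
$$\lambda_n=\mathsf S_1(p_1\wedge\neg\mathsf S_2(p_2\wedge\cdots\wedge\neg\mathsf S_{i(n)}p_n)),$$
where $\lambda_1=\mathsf S_1p_1$. Any $\Sigma^1_n$ set $D\subseteq[0,1]$ has the form
$$D=\{z\mid\exists y_1\neg\exists y_2\cdots\neg\exists y_n\ (z,y_1,\dots,y_n)\in B\}$$
with $B$ Borel. Let $X$ be the disjoint union of the *levels* $[0,1]\times\mathcal N^k$, for $0\le k\le n$. On level $k\ge1$, the signal $f_{i(k)}$ deletes the last coordinate. In all other cases a signal returns the state itself. Make $p_k$ true exactly on level $k$ for $k<n$, and $p_n$ true exactly on $B$.

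Then $\|p_0\wedge\lambda_n\|=D$. Putting Lebesgue measure on level $0$, and using Proposition 1 for the converse, we see that $\mathsf E_1\lambda_n$ is valid in probability models iff every $\Sigma^1_n$ set is Lebesgue measurable. The same holds for $\mathsf M\lambda_n$.

## 3 Connection with the Projective Hierarchy

Example 2 controls one convenient formula on one level of a model. For completeness we must control arbitrary formulas, and respect global hypotheses at all the auxiliary states too. In this section $\mathcal B$ is arbitrary.

**Definition 3.** For a subformula-closed set $\Phi$, a *$\Phi$-type* is a subset of $\Phi$ respecting the truth tables of $\neg$ and $\wedge$. For $\mathcal L$-types, write $wR_iu$ if $w$ and $u$ contain the same formulas $\mathsf S_i\psi$. A *quasi-model* is a set $W$ of $\mathcal L$-types such that:

- **(Q1)** For $w\in W$, we have $\mathsf S_i\psi\in w$ iff $\psi\in u$ for some $u\in W$ with $uR_iw$.
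- **(Q2)** A set of formulas is contained in a member of $W$ whenever each of its finite subsets is.

Write $w\le_ku$ if $w\cap\exists_k\subseteq u$, and $w\equiv_ku$ if also $u\le_kw$. Note that $w\le_{k+1}u$ implies $w\equiv_ku$. Two formulas are *$W$-equivalent* if they belong to the same members of $W$. For the rest of the section, all types come from a fixed quasi-model $W$.

**Lemma 1.** *Let $k\ge1$.*

1. *Suppose $\Theta$ contains $\top,\bot$ and is closed under $\wedge,\vee$. If $\psi$ is not $W$-equivalent to a member of $\Theta$, there are $w,w'$ with $\psi\in w\setminus w'$ and $w\cap\Theta\subseteq w'$.*
2. *If $uR_iw$ and $w\le_kw'$, there is $u'R_iw'$ with $u\le_ku'$.*
3. *If $uR_iw$, there is $u^*R_iw$ with $u\le_ku^*$ such that, for every $w'\equiv_kw$, some $u'R_iw'$ satisfies $u'\equiv_ku^*$.*

*Proof.* (1) Suppose there is no such pair. For each $w\ni\psi$, (Q2) gives $\theta_w\in w\cap\Theta$ which implies $\psi$ throughout $W$. By (Q2) again, $\psi$ is $W$-equivalent to a finite disjunction of the $\theta_w$.

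(2) Let $\Lambda$ consist of the formulas $\mathsf S_i\chi$ and $\neg\mathsf S_i\chi$ in $w'$. If $\sigma\in u\cap\exists_k$, then $\mathsf S_i\sigma\in w\cap\exists_k\subseteq w'$, so some type contains $\Lambda\cup\{\sigma\}$. By (Q2), some type contains $\Lambda\cup(u\cap\exists_k)$.

(3) By (Q2), every $\le_k$-chain in the $R_i$-class of $w$ has an upper bound in that class. Take $u^*$ maximal in the class and above $u$. For $w'\equiv_kw$, two applications of (2) give $u^*\le_ku'\le_ku''$ with $u'R_iw'$ and $u''R_iw$. Maximality gives $u''\le_ku^*$. ∎

**Theorem 1.** *Let $n\ge1$, $w,w'\in W$ and $D\subseteq[0,1]$. Suppose that either*

- *(i) $w\le_nw'$ and $D$ is $\Sigma^1_n$, or*
- *(ii) $w\equiv_nw'$ and $D$ is $\Delta^1_{n+1}$.*

*Then there are a signal frame $X$, containing $[0,1]$ as a Borel subset, and a map $h:X\to W$ with the following properties, where $X_\psi=\{x\mid\psi\in h(x)\}$:*

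- *(a) $h$ equals $w'$ on $D$ and $w$ on $[0,1]\setminus D$;*
- *(b) $X_\chi$ is Borel for every $\chi\in\mathcal B$;*
- *(c) $X_{\mathsf S_i\psi}=[X_\psi]_i$ for all $i$ and $\psi$.*

We first describe how frames will be assembled. A *piece* is a map $g:Z\to W$ on a standard Borel space. An *$i$-child* of $g$ is a piece $g':Z'\to W$ with a Borel map $\pi:Z'\to Z$ such that $g'(z')R_ig(\pi z')$ for all $z'$.

Take a countable forest of pieces, in which each non-root is attached to its parent as an $i$-child for a specified $i$. Suppose the union of the roots carries Borel signals, and that points with equal $i$-signals have $R_i$-related types. To *glue* the forest, let $X$ be the disjoint union of the domains and $h$ the union of the pieces. To compute $f_i(x)$, apply the maps $\pi$ for as long as the current piece is attached as an $i$-child. If the resulting point is in a root, return its given $i$-signal. Otherwise return the point itself, as a new signal value. These maps are Borel, and:

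- **(G1)** If $f_i(x)=f_i(y)$, then $h(x)R_ih(y)$.
- **(G2)** If $x$ lies in a piece attached as an $i$-child, then $f_i(x)=f_i(\pi x)$.

To satisfy $\mathsf S_i\psi$ on a set, we would like to attach witnesses over that set alone. This is impossible unless the set is analytic. We must therefore attach points elsewhere too, and give them harmless types. The following bookkeeping lets us do so indefinitely.

Fix $n$. An *address* is an element of $\mathbb N^{n+1}$. For $1\le k\le n$, write
$$q\sqsubseteq_kr\iff q_j=r_j\text{ for all }j<k,\text{ and }q_k\le r_k.$$
A map $\ell:Q\to W$ on a finite set of addresses is *monotone* if $q\sqsubseteq_kr$ implies $\ell(q)\le_k\ell(r)$ for all $k\le n$. Put $Q_k(q)=\{r\in Q\mid q\sqsubseteq_kr\}$.

A piece is *regular* if it has the form $\ell\circ a$, where $\ell:Q\to W$ is monotone and $a=(a_1,\dots,a_{n+1}):Z\to Q$ satisfies, for all $m$,
$$\{a_k\ge m\}\in\Sigma^1_k\quad(k\le n),\qquad\{a_{n+1}=m\}\in\Delta^1_{n+1}.$$

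**Lemma 2.** *Let $\ell:Q\to W$ be monotone, $q\in Q$, $uR_i\ell(q)$ and $1\le k\le n$. There is a monotone $s:Q_k(q)\to W$ with $s(r)R_i\ell(r)$ and $u\le_ks(r)$ for all $r$.*

*Proof.* We use downward induction on $k$. Divide $Q_k(q)$ into blocks $B_1,\dots,B_m$ according to the $k$-th coordinate, in increasing order. Choose $q^t\in B_t$ with least $(k+1)$-th coordinate. Then
$$\ell(q)\le_k\ell(q^1)\le_k\cdots\le_k\ell(q^m).$$
Alternating parts (2) and (3) of Lemma 1, choose $u\le_ku^1\le_k\cdots\le_ku^m$ such that $u^tR_i\ell(q^t)$ and each $u^t$ has the property of $u^*$ in part (3).

If $k=n$, every $r\in B_t$ has $\ell(r)\equiv_n\ell(q^t)$, so we may choose $s(r)R_i\ell(r)$ with $s(r)\equiv_nu^t$. If $k<n$, then $B_t=Q_{k+1}(q^t)$, and we define $s$ on $B_t$ by the inductive hypothesis for $q^t$ and $u^t$.

In both cases $s(r)\equiv_ku^t$ on $B_t$. Hence $u\le_ks(r)$, and $s$ respects $\sqsubseteq_k$. For $j<k$, all values of $s$ are $\equiv_j$-equivalent to $u$. For $j>k$, addresses related by $\sqsubseteq_j$ lie in one block, where the inductive hypothesis applies. ∎

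**Lemma 3.** *Let $g=\ell\circ a$ be regular, $q\in Q$ and $uR_i\ell(q)$. Then $g$ has a regular $i$-child $g'$ such that every $z$ with $a(z)=q$ equals $\pi z'$ for some $z'$ with $g'(z')=u$.*

*Proof.* For $1\le k\le n+1$, choose a $\Pi^1_{k-1}$ set $C_k\subseteq Z\times\mathcal N$ whose projection is $\{a_k\ge q_k\}$ if $k\le n$, and $\{a_{n+1}=q_{n+1}\}$ if $k=n+1$. Let
$$Z'=\{(z,y_1,\dots,y_{n+1})\in Z\times\mathcal N^{n+1}\mid(z,y_1)\in C_1\},$$
a Borel set, and let $\pi$ be the projection to $Z$. Put $U_0=Z'$ and, for $1\le k\le n$,
$$U_k=\{(z,\bar y)\in U_{k-1}\mid a_k(z)\le q_k\text{ and }(z,y_{k+1})\in C_{k+1}\}.$$
Then $U_k$ is $\Pi^1_k$. By induction, $q\sqsubseteq_ka(z)$ on $U_{k-1}$, and $a(z)=q$ on $U_n$. Conversely, every $z$ with $a(z)=q$ lies in $\pi(U_n)$.

For $k\le n$, let $a'_k$ be $0$ on $U_k$ and $a_k(z)+1$ elsewhere. Let $a'_{n+1}=a_{n+1}\circ\pi$. For $k\le n$ and $m\ge1$,
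$$\{a'_k\ge m\}=(Z'\setminus U_k)\cap\pi^{-1}\{a_k\ge m-1\}\in\Sigma^1_k,$$
so $a'$ has the required complexity.

Set $Q_{n+1}(q)=\{q\}$. For $1\le k\le n+1$ and $r\in Q_k(q)$, write
$$\langle k,r\rangle=(\underbrace{0,\dots,0}_{k-1},r_k+1,\dots,r_n+1,r_{n+1}).$$
This address determines $k$ and $r$. The map $a'$ takes the value $\langle k,a(z)\rangle$ on $U_{k-1}\setminus U_k$ and $\langle n+1,q\rangle$ on $U_n$. Let $s_k$ be given by Lemma 2 for $k\le n$, put $s_{n+1}(q)=u$, and define $\ell'\langle k,r\rangle=s_k(r)$. Then $g'=\ell'\circ a'$ is an $i$-child of $g$, equal to $u$ on $U_n$.

It remains to show that $\ell'$ is monotone. Suppose $\langle k,r\rangle\sqsubseteq_j\langle k',r'\rangle$.

- If $k>j$, both addresses begin with $j-1$ zeros, so $k'\ge j$. Thus $s_k(r)\equiv_ju\le_js_{k'}(r')$.
- If $k\le j$, both addresses are positive at coordinate $j$ and agree before it. Thus $k=k'$ and $r\sqsubseteq_jr'$, and monotonicity of $s_k$ applies. ∎

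*Proof (Theorem 1).* The piece on $[0,1]$ prescribed by (a) is regular. In case (i) take $a_n$, and in case (ii) take $a_{n+1}$, to be the indicator of $D$, with all other coordinates zero. Use this piece as the root, with identity signals.

Now proceed recursively. For each piece $\ell\circ a$ already constructed, each address $q$ of $\ell$ and each $\mathsf S_i\psi\in\ell(q)$, choose $uR_i\ell(q)$ containing $\psi$ and attach the $i$-child from Lemma 3. Glue the resulting countable tree.

The values of a monotone map are pairwise $\le_1$-comparable, so they agree on $\mathcal B$. Hence $X_\chi$ is a union of domains of pieces for $\chi\in\mathcal B$, which gives (b). In (c), the inclusion $\subseteq$ follows from Lemma 3 and (G2), and the inclusion $\supseteq$ from (G1) and (Q1). ∎

## 4 Axiomatisation

Let $\mathsf L_0$ extend the propositional calculus by the axioms and rules in Table 1.

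**Table 1.** Axioms and rules of $\mathsf L_0$.

| Name | Axiom or rule |
|---|---|
| (S5) | K, T and 5 for $\mathsf A$ and for each $\neg\mathsf S_i\neg$ |
| (Inc) | $\mathsf A\varphi\to\neg\mathsf S_i\neg\varphi$ |
| (M1) | $\mathsf Mp$, for variables $p$ |
| (M2) | $\mathsf M\varphi\to\mathsf M\neg\varphi$, and $\mathsf M\varphi\wedge\mathsf M\psi\to\mathsf M(\varphi\wedge\psi)$ |
| (M3) | $\mathsf A(\varphi\leftrightarrow\psi)\to(\mathsf M\varphi\to\mathsf M\psi)$ |
| (M4) | $\mathsf M\varphi\to\mathsf A\mathsf M\varphi$ |
| (ESM) | $\mathsf E_i\varphi\leftrightarrow(\mathsf M\varphi\wedge\mathsf A(\mathsf S_i\varphi\to\varphi))$ |
| Rules | Modus ponens; necessitation for $\mathsf A$; replacement of provable equivalents under $\mathsf S_i$ |

There is no substitution rule, since variables denote Borel sets. We consider three kinds of extension.

- $\mathsf L_n$, for $n\ge1$, adds $\mathsf M\sigma$ for all $\sigma\in\exists_n$.
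- $\mathsf L_\infty$ adds $\mathsf M\varphi$ for all $\varphi$. This makes $\mathsf M$ redundant and gives the multi-source form of the calculus in [15].
- $\mathsf L_{\mathrm B}$ adds the *Suslin scheme*
$$\mathsf M\chi_1\wedge\cdots\wedge\mathsf M\chi_k\wedge\mathsf A(\sigma\leftrightarrow\neg\sigma')\to\mathsf M\sigma,$$
where $\sigma,\sigma'$ are built from $\chi_1,\dots,\chi_k$ using $\wedge$, $\vee$ and the $\mathsf S_i$.

Call a calculus *complete* for a class of models if every consistent set of formulas holds at some state of a model in the class.

**Theorem 2.**

1. *$\mathsf L_{\mathrm B}$ is sound and complete for Borel models.*
2. *For $n\ge1$, $\mathsf L_n$ is sound for probability models iff every $\Sigma^1_n$ set is Lebesgue measurable. It is complete for them iff some $\Delta^1_{n+1}$ set is not Lebesgue measurable.*
3. *$\mathsf L_\infty$ is complete for probability models. It is sound for them iff every projective set is Lebesgue measurable.*

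The axioms of $\mathsf L_0$ hold in every model, and its rules preserve truth at all states of a given model. The Suslin scheme holds in Borel models because its antecedent makes $\|\sigma\|$ both analytic and co-analytic. The other statements about soundness follow from Proposition 1 and Example 2. Completeness is settled by the next two lemmas.

**Lemma 4.** *$\mathsf L_{\mathrm B}$ is complete for Borel models, and $\mathsf L_\infty$ for probability models. If some $\Delta^1_{n+1}$ set is not Lebesgue measurable, $\mathsf L_n$ is complete for probability models.*

*Proof.* Let $\Gamma$ be maximally consistent in the calculus concerned. Let $W$ consist of the maximally consistent sets containing every $\mathsf A\psi\in\Gamma$. The usual canonical model arguments for (S5) and (Inc) [3] give (Q1), and Lindenbaum's lemma gives (Q2). They also show that all members of $W$ contain the same formulas $\mathsf A\psi$, and that $\mathsf A\psi\in\Gamma$ iff $\psi$ belongs to every member of $W$. By (M4), all members contain the same formulas $\mathsf M\psi$.

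Put $\Theta=\{\psi\mid\mathsf M\psi\in\Gamma\}$. By (M1)–(M3), $\Theta$ contains the variables and is closed under Boolean connectives and $W$-equivalence. In the Borel case take $\mathcal B=\Theta$; otherwise let $\mathcal B$ be the propositional formulas.

We apply Theorem 1 countably many times. First apply it with $D=\emptyset$ and $w=w'=\Gamma$. For each $\mathsf A\psi\notin\Gamma$, apply it with $D=\emptyset$ and a type $w=w'$ omitting $\psi$. Finally, make one application for each $\psi\notin\Theta$, as follows.

- For $\mathsf L_n$, Lemma 1(1) gives types $w,w'$ which disagree on $\psi$ and satisfy $w\cap\Theta\subseteq w'$. Since $\Theta$ is closed under negation, they agree on $\Theta$. Since $\exists_n\subseteq\Theta$, we have $w\equiv_nw'$. Use case (ii) with $D$ non-measurable.
- For $\mathsf L_{\mathrm B}$, the Suslin scheme shows that $\psi$ and $\neg\psi$ are not both $W$-equivalent to $\exists_1$ formulas. Lemma 1(1) therefore gives types $w\le_1w'$ which disagree on $\psi$. Use case (i) with $D$ analytic and not Borel.
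- For $\mathsf L_\infty$ there is no such $\psi$.

Let $X$ be the disjoint union of these frames, with disjoint sets of signal values, and let $h:X\to W$ be the union of their maps. Interpret $p$ by the Borel set $X_p$. In the probability cases, let $\mu$ be a mixture, with positive weights, of the Lebesgue measures on the roots.

We claim that $X_\psi\in\mathcal F$ iff $\psi\in\Theta$. If $\psi\notin\Theta$, then $X_\psi$ meets the root chosen for $\psi$ in $D$ or its complement, so $X_\psi\notin\mathcal F$. Suppose $\psi\in\Theta$. In the Borel case, $X_\psi$ is Borel by Theorem 1(b). In the probability cases, each root is contained in $X_\psi$ or disjoint from it, and the rest of $X$ is null. This proves the claim.

Induction now gives $\|\psi\|=X_\psi$ for every $\psi$. The step for $\mathsf S_i$ is Theorem 1(c), the step for $\mathsf A$ follows from the choice of roots, and the step for $\mathsf M$ is the claim. The step for $\mathsf E_i$ follows from these three by (ESM). Thus $\Gamma$ holds on the first root. ∎

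**Lemma 5.** *For each $n\ge1$, there is a formula which is consistent in $\mathsf L_n$, inconsistent in $\mathsf L_{n+1}$, and satisfiable in a probability model only if some $\Delta^1_{n+1}$ set is not Lebesgue measurable.*

*Proof.* A universal $\Sigma^1_n$ set yields a $\Delta^1_{n+1}$ set $U\subseteq[0,1]^2$ whose sections include all finite Boolean combinations of $\Sigma^1_n$ sets. Then $D=\{z\mid(z,z)\notin U\}$ is $\Delta^1_{n+1}$ and is not such a combination.

Carry out Example 2, with $n+1$ in place of $n$, for both $D$ and its complement. Use fresh variables above level $0$ in the second copy, giving a formula $\lambda'_{n+1}$, and identify the two copies of level $0$. Let $\mathcal F$ be the Boolean algebra generated by the $\Sigma^1_n$ sets. This model satisfies all theorems of $\mathsf L_n$, together with
$$\theta=\mathsf A(p_0\to(\lambda_{n+1}\leftrightarrow\neg\lambda'_{n+1}))\wedge\neg\mathsf M(p_0\wedge\lambda_{n+1}).$$
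So $\theta$ is consistent in $\mathsf L_n$. Its second conjunct negates an axiom of $\mathsf L_{n+1}$. In any probability model of $\theta$, the set $\|p_0\wedge\lambda_{n+1}\|=\|p_0\wedge\neg\lambda'_{n+1}\|$ is $\Delta^1_{n+1}$ and non-measurable. ∎

This proves Theorem 2, and shows that the calculi $\mathsf L_n$ increase strictly.

Known results now identify the logic in the principal models of set theory. A $\Delta^1_k$ well-ordering of the reals gives a $\Delta^1_k$ Vitali set, which is non-measurable. Gödel's $L$ has a $\Delta^1_2$ well-ordering [9]. The canonical inner model $M_n$ with $n$ Woodin cardinals has a $\Delta^1_{n+2}$ well-ordering [18]. It also satisfies $\Pi^1_n$ determinacy [11], which implies that all $\Sigma^1_{n+1}$ sets are measurable [9]. In Solovay's model of ZFC, obtained by collapsing an inaccessible cardinal, all projective sets are measurable [17].

**Corollary 1.** *The formulas valid in probability models are exactly the theorems of $\mathsf L_1$ in $L$, of $\mathsf L_{n+1}$ in $M_n$ (when it exists), and of $\mathsf L_\infty$ in Solovay's model.*

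The inaccessible is necessary. Shelah [13] showed that measurability of all $\Sigma^1_3$ sets makes $\omega_1$ inaccessible in $L$. By Example 2, validity of the single formula $\mathsf E_1\lambda_3$ has the same consequence.

## 5 Graded and Common Expertise

From now on all models are probability models. The language $\mathcal L^+$ has two further constructs, which may be nested freely.

First, for non-empty $G\subseteq I$, interpret $\mathsf E_G$ and $\mathsf S_G$ by Definition 2 using the common expertise set $P_G=\bigcap_{i\in G}P_i$, following [16]. Let $\sim_G$ be the equivalence relation generated by equality of $i$-signals for $i\in G$. Its classes are analytic, so their complements lie in $P_G$. Thus $\|\mathsf S_G\varphi\|$ is the $\sim_G$-saturation of $\|\varphi\|$, and (ESM) holds for $G$. In particular, $\mathsf S_G$ is dual to common knowledge. We identify $\mathsf S_i$ with $\mathsf S_{\{i\}}$.

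Second, for measurable $\|\psi\|$, define the *degree of expertise*
$$e_i(\psi)=\sup_{A\in P_i}\bigl(1-\mu(A\mathbin{\triangle}\|\psi\|)\bigr).$$
In the style of [6], we admit as formulas rational linear inequalities between terms $e_i(\psi)$ and $\mu(\psi)$, the latter denoting $\mu(\|\psi\|)$. Such a formula is true everywhere if all its arguments $\psi$ are measurable and the inequality holds. Otherwise it is false everywhere. For instance, $e_1(\mathsf S_2p)\ge e_1(p)+\frac14$ says that source 1 is much better at judging whether source 2 may report $p$ than at judging $p$.

**Theorem 3.** *There is a doubly exponential time algorithm on $\mathcal L^+$ for which ZFC proves the following.*

1. *Every satisfiable formula is accepted.*
2. *If the reals have a $\Delta^1_2$ well-ordering, every accepted formula is satisfiable.*

Given $\varphi$, eliminate the operators $\mathsf E_G$ by (ESM). Let $\Phi$ contain the resulting subformulas, together with $\mathsf M\psi$ for each argument $\psi$ of an inequality. The number of formulas in $\Phi$ is linear in the input. Call the inequalities and the formulas $\mathsf A\psi$ and $\mathsf M\psi$ *global*. For $\Phi$-types, write $tR_it'$ if they contain the same formulas $\mathsf S_G\psi$ with $i\in G$. A set of types *splits* $\psi$ if some but not all of its members contain $\psi$.

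The algorithm looks for a *certificate* $(T,\mathcal P,\nu)$. Here $T$ is a set of $\Phi$-types, and $\mathcal P$ is a set of pairs $(t,B)$ with $t\in T$ and $\emptyset\ne B\subseteq T$. The sets $B$ that occur are called *clusters*. Informally, a cluster lists types which may be mixed in a non-measurable way. Write $(t,B)\to_i(t',B')$ if $tR_it'$ and every member of $B$ is $R_i$-related to a member of $B'$. We require:

- **(C1)** Some type in $T$ contains $\varphi$. All types in $T$ contain the same global formulas, which we call *asserted*. A formula $\mathsf A\psi\in\Phi$ is asserted iff every type in $T$ contains $\psi$. If $\psi\in t\in T$ and $\mathsf S_G\psi\in\Phi$, then $\mathsf S_G\psi\in t$.
- **(C2)** Every $t\in T$ is the first component of a pair in $\mathcal P$. If $(t,B)\in\mathcal P$ and $b\in B$, then $t$ and $b$ contain the same variables, and $(b,B)\in\mathcal P$.
- **(C3)** If $(t,B)\in\mathcal P$ and $\mathsf S_G\psi\in t$, a finite path in $\mathcal P$ of steps $\to_i$ with $i\in G$ leads from $(t,B)$ to some $(t',B')$ with $\psi\in t'$.

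Let $\Psi=\{\psi\mid\mathsf M\psi\text{ is asserted}\}$. A *profile* $\alpha$ consists of a cluster $B_\alpha$ splitting no member of $\Psi$, and a set of guesses $\delta_{\alpha,i}\subseteq\Psi$ for each source. It *satisfies* $\psi\in\Psi$ if the types in $B_\alpha$ contain $\psi$. Source $i$ is *right* about $\psi$ at $\alpha$ if $\psi\in\delta_{\alpha,i}$ exactly when $\alpha$ satisfies $\psi$. Write $\alpha\approx_i\beta$ if $\delta_{\alpha,i}=\delta_{\beta,i}$ and the clusters $B_\alpha,B_\beta$ meet the same $R_i$-classes. The last component $\nu$ is a probability distribution on profiles such that:

- **(C4)** If $\mathsf M\psi\in\Phi$ is not asserted, the profiles whose clusters split $\psi$ have positive total weight.
- **(C5)** For each $i$ and $\psi\in\Psi$, source $i$ is right about $\psi$ on at least half the weight of every $\approx_i$-class.
- **(C6)** An inequality in $\Phi$ is asserted iff its arguments lie in $\Psi$ and it holds under the following reading: $\mu(\psi)$ is the weight of the profiles satisfying $\psi$, and $e_i(\psi)$ is the weight of those at which $i$ is right about $\psi$.

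There are doubly exponentially many choices of $T$. For each, start with all pairs and repeatedly delete those violating (C3) or the second sentence of (C2), as in Pratt's elimination method [12]. This finds the greatest candidate for $\mathcal P$, which suffices since extra profiles may have weight zero. Conditions (C4)–(C6) then form a doubly exponential system of strict and non-strict linear constraints on $\nu$. So the existence of a certificate is decidable in doubly exponential time. Theorem 3 follows from the next two lemmas.

**Lemma 6.** *A satisfiable formula has a certificate.*

*Proof.* Take a model of $\varphi$. Let $T$ be the set of types realised in it, and $X_t$ the set of states of type $t$. Then (C1) holds, and states with equal $i$-signals have $R_i$-related types.

*The pairs.* Give $X$ the topology whose basic open sets are the truth sets of $\exists_1$ formulas. This base is countable and consists of measurable sets, and $[U]_i$ is open whenever $U$ is. Call $F\subseteq X$ *$B$-dense* if $F\cap X_b$ is dense in $F$ for every $b\in B$. Unions and closures of $B$-dense sets are $B$-dense. Put
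$$\mathcal P=\{(t,B)\mid X_t\text{ meets a }B\text{-dense set}\}.$$
A state of type $t$ forms a $\{t\}$-dense set, and each assignment of truth values to the variables in $\Phi$ defines an open set. These observations give (C2).

For (C3), follow a chain of states witnessing $\mathsf S_G\psi$, and apply the following claim at each step.

*If $F$ is $B$-dense, every point of $[F]_i$ lies in an $s(B)$-dense set, for some $s:B\to T$ with $s(b)R_ib$ for all $b$.*

To prove it, let $b\in B$. If an open set $U$ meets $[F]_i$, then $[U]_i$ meets $F$, and hence $F\cap X_b$. So $U$ meets $[F\cap X_b]_i$. Thus the finitely many sets $[F]_i\cap X_{b'}$ with $b'R_ib$ have dense union in $[F]_i$. A finite union of nowhere dense sets is nowhere dense, so every non-empty relatively open $O\subseteq[F]_i$ has a non-empty relatively open subset in which one of these sets is dense. Shrinking once for each $b$, we find a non-empty $s(B)$-dense subset of $O$ for some $s$ as in the claim.

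For each such $s$, let $K_s$ be the largest $s(B)$-dense subset of $X$. It is closed. The finite union $\bigcup_sK_s$ is therefore closed and meets every $O$, so it contains $[F]_i$. This proves the claim.

*The distribution.* Choose Borel sets $H_t\supseteq X_t$ whose measures equal the outer measures of the $X_t$. Every measurable subset of $H_t\setminus X_t$ is then null. Put $B(x)=\{t\mid x\in H_t\}$, which contains the type of $x$, and $Y_B=\{x\mid B(x)=B\}$.

Suppose $\mu(Y_B)>0$. Every subset of $Y_B$ of positive measure meets each $X_b$ with $b\in B$. Remove from $Y_B$ all basic open sets which meet it in a null set. What remains has the same measure and is $B$-dense, so $B$ is a cluster.

If such a $B$ splits $\psi$, then $\|\psi\|$ is non-measurable. Otherwise one of $Y_B\cap\|\psi\|$ and $Y_B\setminus\|\psi\|$ would have positive measure and miss some $X_b$ with $b\in B$. Conversely, if no such $B$ splits $\psi$, then $\|\psi\|$ agrees almost everywhere with a union of sets $Y_B$, and is measurable.

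For $\psi\in\Psi$, let $A_{i,\psi}\in P_i$ be the set where a Borel version of the conditional probability of $\|\psi\|$ given $f_i$ is at least $1/2$. By Proposition 1(4), this guess attains $e_i(\psi)$, and is right on at least half the measure of every member of $P_i$. Let $\delta_i(x)=\{\psi\in\Psi\mid x\in A_{i,\psi}\}$. Then $(B(x),(\delta_i(x))_i)$ is almost surely a profile. Let $\nu$ be its distribution. Conditions (C4) and (C6) follow.

For (C5), it suffices to show that the event of belonging to a given $\approx_i$-class agrees almost everywhere with a member of $P_i$. The guesses $\delta_i(x)$ are determined by members of $P_i$. For an $R_i$-class $c$, the set $B(x)$ meets $c$ iff $x\in H_c=\bigcup_{t\in c}H_t$. Consider
$$N_c=X\setminus[X\setminus H_c]_i.$$
This set is co-analytic, belongs to $P_i$, and satisfies $\bigcup_{t\in c}X_t\subseteq N_c\subseteq H_c$. Each $H_t\setminus N_c$ with $t\in c$ is therefore null. So $H_c$ and $N_c$ agree almost everywhere, as required. ∎

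In the converse direction, we use a free group to remove cycles from the constraints on types. Group actions and non-measurable choices are combined in a related way in Simon's work on Bayesian games [14].

**Lemma 7.** *If the reals have a $\Delta^1_2$ well-ordering, a formula with a certificate is satisfiable.*

*Proof.* Let $V$ be the set of profiles of positive weight. Take the free group with generators $\gamma_{\alpha,i}$ for $\alpha\in V$ and $i\in I$. Let it act freely, by measure-preserving Borel maps, on a standard probability space $\Omega$; the free part of a Bernoulli shift will do. Give $Z=V\times\Omega\times[0,1]$ the product measure, using $\nu$ on $V$, and the signals
$$f_i(\alpha,\omega,\xi)=(\alpha/{\approx_i},\ \gamma_{\alpha,i}\omega,\ \xi).$$
The last two components of this signal are jointly independent of $\alpha$. Given the signal, $\alpha$ is therefore distributed according to $\nu$ conditioned on its $\approx_i$-class.

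*Types on $Z$.* Form a bipartite graph by joining each $(\alpha,\omega)\in V\times\Omega$, for each $i$, to the triple $(i,\alpha/{\approx_i},\gamma_{\alpha,i}\omega)$. Name this edge $(\alpha,i)$. Distinct edges at a vertex have distinct names, so a cycle would give a non-empty reduced word fixing a point of $\Omega$. Hence the graph is a forest.

Call a map $V\times\Omega\to T$ *coherent* if each $(\alpha,\omega)$ receives a type in $B_\alpha$, and neighbours of the same triple $(i,c,\omega')$ receive $R_i$-related types. Given $\alpha\in V$ and $t\in B_\alpha$, we construct a coherent map $g_{\alpha,t}$.

Fix an ordering of $T$, and a $\Delta^1_2$ well-ordering of $V\times\Omega$ in which $\{\alpha\}\times\Omega$ comes first. Start from the least point of each component. Give it type $t$ if its profile is $\alpha$, and otherwise the first type in its cluster. Proceed outwards. On passing through a triple for source $i$, give each new point the first type in its cluster which is $R_i$-related to the preceding point's type. Such a type exists by the definition of $\approx_i$, and there are no conflicts because the graph is a forest.

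Each finite sequence of edge names determines a partial Borel bijection of $V\times\Omega$, and these countably many maps enumerate the components. Since $\Delta^1_2$ is a $\sigma$-algebra closed under Borel preimages, the set of starting points is $\Delta^1_2$. The type of a point depends only on the profile of its starting point and the edge names leading from there. So the fibres of $g_{\alpha,t}$ are $\Delta^1_2$ too.

Use the same well-ordering for all $t\in B_\alpha$, and write $\{\alpha\}\times\Omega_\alpha$ for the starting points with profile $\alpha$. The countably many translates of $\Omega_\alpha$ cover $\Omega$, so $\Omega_\alpha$ is not null.

For each unasserted $\mathsf M\psi\in\Phi$, use (C4) to choose $\alpha\in V$ and $t,t'\in B_\alpha$ with $\psi\in t\setminus t'$. Choose pairwise disjoint intervals $J_\psi\subseteq[0,1]$ and non-measurable $\Delta^1_2$ sets $D_\psi\subseteq J_\psi$. Define $g:Z\to T$ on the slice with last coordinate $\xi$ to be $g_{\alpha,t}$ if $\xi\in D_\psi$, and $g_{\alpha,t'}$ if $\xi\in J_\psi\setminus D_\psi$. On the remaining slices use any one of the maps constructed above.

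Then $g$ has $\Delta^1_2$ fibres, and points with equal $i$-signals have $R_i$-related types. For each unasserted $\mathsf M\psi$, the set $\{z\mid\psi\in g(z)\}$ is non-measurable by Fubini's theorem: over the non-null set $\{\alpha\}\times\Omega_\alpha$, its sections meet $J_\psi$ in $D_\psi$.

*Witnesses for soundness.* We use the gluing construction of Section 3, with $T$ in place of $W$. For $(t,B)\in\mathcal P$, a *$(t,B)$-piece* is a piece with $\Delta^1_2$ fibres and a distinguished $\Pi^1_1$ subset of its domain, its *core*. It must take the value $t$ on the core and values in $B$ elsewhere.

The restrictions of $g$ to the sets $\{\alpha\}\times\Omega\times[0,1]$ will be roots. By (C2), each is a $(b,B_\alpha)$-piece with empty core, for any $b\in B_\alpha$. For each $(t,B)\in\mathcal P$, add a one-point root equal to its own core, with new signal values. Recursively give every $(t,B)$-piece $u:Y\to T$, with core $C$, two kinds of children.

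1. For each step $(t,B)\to_i(t',B')$ in $\mathcal P$, choose $s:B\to B'$ with $s(b)R_ib$ for all $b$. Attach as an $i$-child a copy of $Y$, with $\pi$ the identity and the same core. Give it the value $t'$ on the core and $s\circ u$ elsewhere. This is a $(t',B')$-piece.

2. For each $b\in B$ and $i\in I$, choose a Borel $C_1\subseteq Y\times\mathcal N$ projecting onto $Y\setminus C$, and a $\Pi^1_1$ set $C_2\subseteq Y\times\mathcal N$ projecting onto $u^{-1}(b)$. Attach as an $i$-child the map $u\circ\pi$ on $\{(z,y_1,y_2)\mid(z,y_1)\in C_1\}$, where $\pi$ projects to $z$. With the core defined by $(z,y_2)\in C_2$, this is a $(b,B)$-piece. Every point of type $b$ outside $C$ is the image of a point of this core.

Glue the forest to obtain $X$ and $h:X\to T$, with the measure concentrated on $Z$. By (C2), $h$ is onto and each variable has constant truth value on each piece. So we may interpret $p\in\Phi$ by the Borel set $\{x\mid p\in h(x)\}$, and other variables by $\emptyset$.

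We show by induction that $x\vDash\psi$ iff $\psi\in h(x)$, for $\psi\in\Phi$. Suppose $\mathsf S_G\psi\in h(x)$. If $x$ is outside the core of its piece, move to a core point of the same type in a child of the second kind, using some $i\in G$. Then follow the path from (C3) through children of the first kind, remaining in their cores. By (G2), we reach $y\sim_Gx$ with $\psi\in h(y)$. The converse follows from (G1) and (C1).

The step for $\mathsf A$ follows from (C1). For $\psi\in\Psi$, membership of $\psi$ in $g(\alpha,\omega,\xi)$ depends only on $\alpha$, so $\psi$ is measurable. We have already shown that $\psi$ is non-measurable when $\mathsf M\psi\in\Phi$ is unasserted. This gives the step for $\mathsf M$.

Finally, let $\psi\in\Psi$. Then $\mu(\psi)$ is the weight of the profiles satisfying $\psi$. By Proposition 1(4) and the conditional distribution found above, an optimal guess for source $i$ follows the weighted majority in each $\approx_i$-class. By (C5), the guesses $\delta_{\alpha,i}$ do so. Hence $e_i(\psi)$ also has the value used in (C6), which gives the step for inequalities. By (C1), $\varphi$ holds somewhere. ∎

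**Corollary 2.** *Suppose ZFC is consistent. For $\varphi\in\mathcal L^+$, ZFC proves that $\varphi$ is valid in probability models iff $\neg\varphi$ has no certificate. This is decidable in doubly exponential time. For $\varphi\in\mathcal L$, it holds iff $\varphi$ is a theorem of $\mathsf L_1$.*

*Proof.* Whether a certificate exists is settled by a finite computation, which ZFC can verify. If $\neg\varphi$ has none, ZFC proves $\varphi$ valid by Lemma 6. If it has one, the consistent theory $\mathrm{ZFC}+V{=}L$ proves $\varphi$ invalid by Lemma 7.

Inside $L$, Theorems 2 and 3 show that $\varphi\in\mathcal L$ is a theorem of $\mathsf L_1$ iff $\neg\varphi$ has no certificate. This equivalence is arithmetical, so it holds outside $L$ as well. ∎

## 6 Conclusion

Once expertise must be measurable, soundness alone no longer defines it. For Borel decision rules, Suslin's theorem completes the elementary laws. For rules measurable under a prior, the laws depend on how far Lebesgue measurability extends into the projective hierarchy. The part provable in ZFC is nevertheless decidable, even with common expertise and numerical degrees of individual expertise.

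Some questions remain. If every $\Delta^1_{n+1}$ set is measurable but some $\Sigma^1_{n+1}$ set is not, our results place the logic strictly between $\mathsf L_n$ and $\mathsf L_{n+1}$ without identifying it. For $\mathcal L^+$ we have given a decision procedure but no Hilbert calculus. We have also not treated degrees of common expertise. These depend on the ergodic behaviour of $\sim_G$, which the certificates of Section 5 do not record.
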